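# Accelerated Saddle Point Dynamics with One Convex Cost: Generic Convergence of Bounded Trajectories to Local Minimax Points for α > 4

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated primal-dual dynamics of Zeng, Dou and Chen, with damping $\alpha/t$, were designed for saddle functions $f(x)+y^\top Ax-g(y)$ with two convex costs. This paper gives a global convergence theory when only one cost is convex. Let $f$ and $g$ be $C^3$, let $g$ be convex, and let $\alpha>4$ ($\alpha>3$ if $A$ has full row rank). Under a nondegeneracy condition that we prove to be generic, almost every trajectory is either unbounded or converges, at a polynomial rate, to a local minimax point. A growth condition excludes unbounded trajectories. If $A$ has full column rank, the gradient tends to zero along every bounded trajectory, even without nondegeneracy. The parameters do not depend on the costs. Convexity cannot be dropped altogether: in an example with two nonconvex costs, all trajectories are bounded and almost none converges.

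*Keywords:* Accelerated method, vanishing damping, nonconvex-concave problem, local minimax point.

## 1. INTRODUCTION

Zeng et al. (2020) carried the differential equation of Nesterov's method (see Su et al. (2016)) over to saddle point problems with bilinear coupling. In their dynamics, each player has damping $\alpha/t$ and responds to an extrapolated position of the opponent. For two convex costs and $\alpha>3$, the primal-dual gap is $O(1/t^2)$. He et al. (2024) allowed more general coefficients. He and Fang (2026) proved convergence of the trajectory and, for noncritical parameters, an $o(1/t^2)$ gap. These proofs use an energy centered at a saddle point, and they use the convexity of both costs.

However, the second numerical example of Zeng et al. (2020) has the cost $f(x)=\frac23\log(1+x_1^2)+\frac13\log(1+x_2^2)$, which is not convex. The accelerated method is reported to converge anyway.

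Convergence on nonconvex-concave problems usually has to be designed into an algorithm, because gradient descent-ascent can cycle. One remedy is to let the maximizing player move much faster (see Jin et al. (2020); Chae et al. (2023)). Others use Hessians (Wang et al. (2019)), or comparisons and restarts (Hu and Simchi-Levi (2026)). The closest result in spirit is the doubly smoothed method of Zheng et al. (2023), which finds approximately stationary points whichever player has the convex cost, with parameters chosen from a Lipschitz constant. Vanishing damping is an additional difficulty. Even without coupling, Cabot et al. (2009) obtained generic convergence to a local minimum only in dimension one.

This leads to two questions about the unmodified accelerated dynamics:

(1) How much convexity do they need in order to converge?

(2) Which points do they select when the problem is not convex-concave?

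For $C^3$ costs and the gain of Zeng et al. (2020), our answers are as follows.

- Let $g$ be convex and $\alpha>4$, or $\alpha>3$ if $A$ has full row rank. We find an energy that refers to no saddle point and is dissipated along bounded trajectories, up to convergent corrections, for every $f$. If $A$ has full column rank, every bounded trajectory approaches the stationary set (Theorem 1).
- Under the same conditions on $g$ and $\alpha$ and a generic nondegeneracy condition, almost every trajectory is unbounded or converges to a local minimax point. Each such point is attracting (Theorem 3). To our knowledge, this is the first global result for these dynamics with a nonconvex $f$ and a general convex $g$.
- We give a local stability test that needs positive curvature only in the uncoupled directions (Theorem 2). It shows that convergence can fail almost everywhere when neither cost is convex.

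Section 2 states the problem and the algorithm. Section 3 presents the results, Section 4 solves three examples, and Section 5 concludes. The proofs are in the appendices.

## 2. PROBLEM FORMULATION AND ALGORITHM

### 2.1 Notation

We write $u\cdot v$ for the Euclidean inner product and $\|\cdot\|$ for the norm. The Moore–Penrose inverse of a matrix $M$ is $M^+$. "Almost every trajectory" refers to Lebesgue measure on initial positions and velocities. A trajectory is *bounded* if its position is bounded on its maximal interval of existence.

### 2.2 Problem Formulation

Consider
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}L(x,y),\qquad L(x,y)=f(x)+y\cdot Ax-g(y).\tag{1}$$
Throughout, $f$ and $g$ are $C^3$. Any term linear in $y$ is included in $g$.

**Assumption 1.** The function $g$ is convex.

Let $P(x)=\sup_yL(x,y)\in\mathbb R\cup\{+\infty\}$. A point $z^*=(x^*,y^*)$ is *stationary* if $\nabla L(z^*)=0$. Under Assumption 1, $y^*$ then maximizes $L(x^*,\cdot)$. We call a stationary point a *local minimax point* if $x^*$ is a local minimizer of $P$ (cf. Jin et al. (2020)). It need not be a local saddle point.

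### 2.3 Accelerated Algorithm

For $t\ge t_0>0$, consider
$$\ddot x=-\frac\alpha t\dot x-\nabla f(x)-A^\top\Big(y+\frac t\lambda\dot y\Big),\qquad 
\ddot y=-\frac\alpha t\dot y-\nabla g(y)+A\Big(x+\frac t\lambda\dot x\Big).\tag{2}$$
We always assume
$$\lambda>0,\qquad \alpha>\max\{2,\lambda+1\}.\tag{3}$$
The algorithm of Zeng et al. (2020) is the case $\lambda=2$, $\alpha>3$. The global convergence results need one more condition.

**Assumption 2.** Either $\alpha>2\lambda$, or $A$ has full row rank.

Put $z=(x,y)$, $a=1/t$, $\Phi(z)=f(x)+g(y)$, and
$$J=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\qquad R(z)=\nabla\Phi(z)+Jz=(\nabla_xL,-\nabla_yL).$$
Then (2) reads
$$\ddot z+\alpha a\dot z+R(z)+(\lambda a)^{-1}J\dot z=0.\tag{4}$$
Let $\Pi$ be the orthogonal projector onto $\ker J=\ker A\times\ker A^\top$. Set
$$p=\Pi z,\qquad q=z-p,\qquad w=q+\lambda aJ^+\dot z.$$
The matrix $J^+$ is skew-symmetric and $J^+J=JJ^+=I-\Pi$. Hence (4) gives
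$$\ddot p=-\alpha a\dot p-\Pi\nabla\Phi(z),\qquad \dot w=-\lambda aJ^+R(z)-\lambda(\alpha+1)a^2J^+\dot z.\tag{5}$$

**Remark 1.** The last term in (4) is a magnetic force of growing strength, and $w$ is the classical guiding center (see Northrop (1963)). Askari Hemmat et al. (2020) also use magnetic forces to model games. ◊

## 3. MAIN RESULTS

### 3.1 Energy Dissipation

The following test for boundedness uses no convexity.

**Proposition 1.** Suppose $g(y)=g_0(Ky)$, where $g_0$ is $C^1$ and $K$ is a matrix with $\ker K\cap\ker A^\top=\{0\}$. Suppose that $f$ and $g_0$ tend to $+\infty$ at infinity, and that $x\cdot\nabla f(x)+v\cdot\nabla g_0(v)\ge0$ for $(x,v)$ outside a bounded set. Then every trajectory of (2) is bounded and exists for all $t\ge t_0$.

Along a trajectory, define $\xi(t)\in\mathbb R^m$ and $\eta(t)\in\mathbb R$ by
$$\dot\xi=\lambda a(\nabla g(y)-\xi),\qquad \dot\eta=\lambda a\big(y\cdot\nabla g(y)-g(y)-\eta\big),\tag{6}$$
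with initial values that make both right-hand sides vanish at $t_0$. The affine function $v\mapsto\xi\cdot v-\eta$ is an average of past tangent planes of $g$. Under Assumption 1, therefore,
$$\xi(t)\cdot v-\eta(t)\le g(v)\quad\text{for all }v.\tag{7}$$
Define
$$D=g(y)-\xi\cdot y+\eta\ge0,\qquad W=\tfrac12\|\dot z\|^2+L(x,y)+2D.\tag{8}$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $z(t)$ be a bounded trajectory of (2).

(i) The energy $W(t)$ has a finite limit, and
$$\int_{t_0}^\infty\big(\|\dot z\|^2+D+\|\nabla_yL(z)\|^2+\|\Pi\nabla\Phi(z)\|^2\big)\frac{dt}t<\infty.\tag{9}$$

(ii) If $A$ has full column rank, then $\dot z(t)\to0$, $\nabla L(z(t))\to0$, and $L(z(t))$ converges. If the stationary points are also isolated, then $z(t)$ converges.

**Remark 2.** Averaged tangent planes come from the estimate functions of Nesterov (2005). Combining the saddle function with twice a gap is familiar from smoothed descent-ascent (see Zheng et al. (2023)). What is specific to (2) is that $Ax$ tracks $\xi$, with leading error $\lambda\dot y/t$. The damping can absorb this error, whatever the curvature of $f$ and $g$. ◊

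### 3.2 Analysis Near a Stationary Point

At a stationary point $z^*$, let $F=\nabla^2f(x^*)$, $G=\nabla^2g(y^*)$ and $H=\operatorname{diag}(F,G)$. Suppose that
$$F\succ0\ \text{on }\ker A,\qquad G\succ0\ \text{on }\ker A^\top.\tag{10}$$
Then $\det(H+\tau J)$ is an even polynomial in $\tau$ of degree $2\operatorname{rank}A$. Let $\tau_*\ge0$ be the largest real part of its roots, with $\tau_*=0$ if $A=0$.

**Theorem 2.** Let $z^*$ be a stationary point satisfying (10). Neither cost is assumed convex.

(i) Every trajectory converging to $z^*$ satisfies $\|\dot z(t)\|=o(1/t)$.

(ii) If $\tau_*<1$, all trajectories starting near $(z^*,0)$ converge to $z^*$. Every trajectory converging to $z^*$ then satisfies
$$\|z(t)-z^*\|=O(t^{-\gamma})\quad\text{for all }0<\gamma<\min\{\lambda(1-\tau_*),\ \alpha/2,\ \alpha-\lambda\}.\tag{11}$$

(iii) If $\tau_*>1$, the initial conditions whose trajectories converge to $z^*$ form a null set.

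### 3.3 Convergence to Local Minimax Points

When $A$ has a kernel, $x$ can move quickly inside a fiber $\{Ax=c\}$, while $A^\top y$ responds only to a time average of $\nabla f(x)$. The nondegeneracy condition must allow for this. The critical points of $f$ on the fiber form the set
$$\operatorname{Crit}(c)=\{x: Ax=c,\ \nabla f(x)\in\operatorname{ran}A^\top\}.$$
Call $c$ *balanced* if there exist $y$ and $x_1,\dots,x_k\in\operatorname{Crit}(c)$ such that
$$\nabla g(y)=c,\qquad f(x_1)=\dots=f(x_k),\qquad -A^\top y\in\operatorname{conv}\{\nabla f(x_i)\}.$$

**Assumption 3.**

(a) The Hessian $\nabla^2L$ is nonsingular at every stationary point.

(b) There are at most countably many balanced vectors.

(c) For every balanced $c$ and every $x\in\operatorname{Crit}(c)$, the form $\nabla^2f(x)$ is nondegenerate on $\ker A$.

If $A$ has full column rank, (a) implies (b) and (c). For any $A$, the assumption is generic.

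**Proposition 2.** Fix $A$, $f$ and $g$. For almost every pair $(\pi,b)$, where $\pi$ is a polynomial on $\mathbb R^n$ of degree at most $3n+6$ and $b\in\mathbb R^m$, the costs $f(x)+e^{-\|x\|^2}\pi(x)$ and $g(y)+b\cdot y$ satisfy Assumption 3.

We can now state the main result.

**Theorem 3.** Suppose Assumptions 1–3 hold.

(i) Almost every trajectory of (2) is either unbounded or converges to a local minimax point.

(ii) At every local minimax point, $x^*$ is a strict local minimizer of $P$, (10) holds, and $\tau_*<1$. Hence the point attracts an open set of initial conditions. Every trajectory converging to it satisfies (11) and $\|\dot z(t)\|=o(1/t)$.

In particular, if the hypotheses of Proposition 1 also hold, almost every trajectory converges to a local minimax point.

**Remark 3.** System (2) is unchanged under $(x,y,f,g,A)\mapsto(y,x,g,f,-A^\top)$. If $f$ is the convex cost, the theorem therefore applies with the assumptions transposed. The limit $y^*$ is then a local maximizer of $\inf_xL(x,\cdot)$. Any choice $\lambda=2$, $\alpha>4$ serves both cases and every $A$. ◊

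### 3.4 Discussion of Results

A formal calculation, not used in the proofs, explains why one convex cost suffices. Take $A=I$ and $s=\lambda\log t$, and drop $\ddot z+\alpha a\dot z$ from (4). This leaves
$$\frac{dx}{ds}=\nabla g(y)-x,\qquad \frac{dy}{ds}=-\nabla f(x)-y,$$
which has the form of the Hamiltonian descent of O'Donoghue and Maddison (2019). For $g=\frac12\|y\|^2$, it is the heavy ball equation $x_{ss}+2x_s+\nabla P(x)=0$. Thus the extrapolation turns the game into a damped descent on $P$.

For general $A$, the main obstacle is that a trajectory might keep hopping between saddles of $f$ inside one fiber. Estimate (9) forces it to pause for times of order $\log t$, with an arbitrarily large constant. Pausing that long near a saddle requires a set of states whose volume is an arbitrarily high power of $1/t$. Phase volume contracts only by the fixed power $t^{-\alpha(n+m)}$, so endless hopping has measure zero.

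The results have two limitations. For $\lambda=2$, we do not settle the range $3<\alpha\le4$ when $A$ lacks full row rank. Also, (11) is an asymptotic rate, and no complexity bound is claimed. The discrete methods cited in Section 1 allow non-bilinear coupling, and some of them do have such bounds.

## 4. EXAMPLES

The examples are solved analytically, with $\lambda=2$.

*Example 1.* Let $n=m=1$, $A=1$, $f(x)=x^4/4-x^2/2$ and $g(y)=\epsilon y^2/2$, where $0<\epsilon<1$. The origin is the only stationary point.

The two-timescale dynamics $\dot x=-\nabla_xL$, $\dot y=r\nabla_yL$ have a Jacobian at the origin with trace $1-r\epsilon$ and determinant $r(1-\epsilon)$. So, for any ratio $r>0$, no nonconstant solution converges once $\epsilon<1/r$.

In contrast, every trajectory of (2) converges, for every $\epsilon$, by Proposition 1 and Theorem 1. Here $\det(H+\tau J)=\tau^2-\epsilon$. For $\alpha\ge4$, (11) holds for all $\gamma<2(1-\sqrt\epsilon)$.

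*Example 2.* The example of Zeng et al. (2020) has the cost $f$ given in Section 1, $g(y)=(y_1-y_2)^2$, and the $2\times2$ matrix of ones as $A$. Put $y_\pm=(y_1\pm y_2)/\sqrt2$. Then $\ddot y_-+\alpha a\dot y_-+4y_-=0$. This equation is of Bessel type, and $y_-\to0$.

The pair $(x,y_+)$ solves (2) with $g=0$ and the full row rank matrix $\sqrt2\,[1,\ 1]$. Proposition 1 applies with $K=0$. The only balanced vector is $0$, and on its fiber $f(s,-s)=\log(1+s^2)$ has a single critical point, a nondegenerate minimum. Assumption 3 holds, and both exceptional sets in Appendix C are empty. Hence every trajectory converges to the origin, for every $\alpha>3$.

*Example 3.* Let $A=I_2$, let $T$ be the rotation by $\pi/4$, and set
$$f(x)=\tfrac1{20}x_1^2-\tfrac{21}{20}\log(1+x_1^2)+x_2^2,\qquad g(y)=f(Ty).$$
All trajectories are bounded by Proposition 1.

We have $\nabla f(x)=F_sx$ and $\nabla g(y)=G_{s'}y$, where $F_s=\operatorname{diag}(s,2)$, $G_{s'}=T^\top F_{s'}T$, and $s,s'\in[-2,\frac1{10})$ depend on the point. A stationary point satisfies $y=-F_sx$ and $(I+G_{s'}F_s)x=0$. Since
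$$\det(I+G_{s'}F_s)=1+\tfrac12(s+2)(s'+2)+4ss'\ge\tfrac15,$$
only the origin is stationary. There $\det(H+\tau J)=\tau^4+16$, so $\tau_*=\sqrt2>1$. By Lemma 1 below and Theorem 2(iii), almost no trajectory converges. Assumptions 2 and 3 hold, so Assumption 1 cannot be removed from Theorem 3.

## 5. CONCLUSIONS

With sufficient damping, one convex cost gives the accelerated saddle point dynamics a dissipation law. For nondegenerate problems, their bounded trajectories then converge to local minimax points, apart from a null set. This needs neither a tuned ratio of time scales nor knowledge of which cost is convex. With two nonconvex costs, the conclusion can fail almost everywhere.

## Appendix A. PROOFS OF PROPOSITION 1 AND THEOREM 1

Let $\kappa=\alpha+1-\lambda$. We use a rescaled form of the energy of Zeng et al. (2020),
$$V=\Phi(z)+\tfrac12\|\dot z+\lambda az\|^2+\tfrac12\lambda\kappa a^2\|z\|^2.$$
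The terms containing $J$ in (4) sum to $(\lambda a)^{-1}J(\dot z+\lambda az)$, so they do not contribute to $\dot V$. We obtain
$$\dot V=-a\big[\lambda z\cdot\nabla\Phi(z)+(\alpha-\lambda)\|\dot z\|^2+\lambda(\alpha+1)a^2\|z\|^2\big].\tag{A.1}$$

**Lemma 1.** A bounded trajectory has bounded velocity and exists for all $t\ge t_0$. If $z(t)\to z^*$ as $t\to\infty$, then $z^*$ is stationary and $\dot z(t)\to0$.

*Proof.* If $z$ is bounded, (A.1) is negative whenever $V$ is large. Hence $V$ and $\dot z$ are bounded, and the solution is global.

Suppose $z\to z^*$. By (5), $\ddot p\to-\Pi R(z^*)$ and $t\dot w\to-\lambda J^+R(z^*)$. Both limits vanish because $\dot p$ and $w$ are bounded. So $R(z^*)=0$. Now $z-z^*$ solves (4) with $\Phi$ replaced by
$$\Psi(u)=\Phi(z^*+u)-\Phi(z^*)-u\cdot\nabla\Phi(z^*).\tag{A.2}$$
For this translated equation, $V=\frac12\|\dot z\|^2+o(1)$ and $\dot V=-2(\alpha-\lambda)aV+o(a)$. Thus $V\to0$. ∎

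*Proof of Proposition 1.* When $(x,Ky)$ lies outside a fixed bounded set, (A.1) is nonpositive. Inside that set, $\Phi$ and $z\cdot\nabla\Phi$ are bounded, so (A.1) is nonpositive whenever $V$ is large. Hence $V$ is bounded above.

It follows that $x$, $Ky$, $az$ and $\dot z$ are bounded, and the solution is global. Since $\nabla\Phi(z)$ is bounded, (5) gives $\dot w=-\lambda a(w+O(1))$. So $w$ and $A^\top y$ are bounded. The condition on the kernels then bounds $y$. ∎

*Proof of Theorem 1.* The functions $z,\dot z,\xi,\eta,D$ are bounded.

Step (i): The energy identity. From (4) and (6),
$$\dot D=(\nabla g(y)-\xi)\cdot\dot y-\lambda aD,\qquad 
\frac d{dt}\Big(\tfrac12\|\dot z\|^2+L\Big)=-\alpha a\|\dot z\|^2+2\dot y\cdot(Ax-\nabla g(y)).$$
With $e=Ax-\xi$, this yields
$$\dot W=-\alpha a\|\dot z\|^2-2\lambda aD+2\dot y\cdot e.\tag{A.3}$$
The second equation of (2) gives $\dot e=\lambda a(\ddot y+\alpha a\dot y-e)$. Therefore $r=e-\lambda a\dot y-\lambda\kappa a^2y$ satisfies
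$$\dot r=-\lambda ar+\lambda\kappa(2-\lambda)a^3y.$$
Consequently $a\|r\|$ and $\|\dot r\|$ are integrable, $r\to0$, $e\to0$, and $a\|e\|^2$ is integrable.

Set $\widetilde W=W-\lambda\kappa a^2\|y\|^2-2y\cdot r$, so that $\widetilde W=W+o(1)$. By (A.3),
$$\dot{\widetilde W}=-\alpha a\|\dot x\|^2-(\alpha-2\lambda)a\|\dot y\|^2-2\lambda aD+2\lambda\kappa a^3\|y\|^2-2y\cdot\dot r.\tag{A.4}$$
The last two terms are integrable and $\widetilde W$ is bounded. If $\alpha>2\lambda$, it follows that $W$ converges and that $a(\|\dot z\|^2+D)$ is integrable.

If instead $A$ has full row rank, then $AA^+=I$, and (2) gives
$$\frac d{dt}\big(\lambda^2a^2\dot x\cdot A^+\dot y\big)=\lambda a\big(\dot x\cdot A^+A\dot x-\|\dot y\|^2\big)+O(a^2).$$
After adding this to (A.4), the velocity terms are at most $-(\alpha-\lambda)a\|\dot z\|^2$. The same conclusions follow.

Step (ii): The remaining integrals. Insert $v=y-h(\nabla g(y)-\xi)$ in (7), with $h>0$ small and fixed. Since $\nabla g$ is Lipschitz on bounded sets,
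$$\|\nabla g(y)-\xi\|^2=O(D).\tag{A.5}$$
As $\nabla_yL=e+\xi-\nabla g(y)$, the function $a\|\nabla_yL\|^2$ is integrable. Also, by (5),
$$\frac d{dt}\big(a\dot p\cdot\nabla\Phi(z)\big)=-a\|\Pi\nabla\Phi(z)\|^2+O(a\|\dot z\|^2+a^2).$$
Integration completes the proof of (9).

Step (iii): Three consequences, valid for every $A$. Put $\Gamma=\frac12\|\dot z\|^2+D$ and $\ell=\lim W$. By (8), $W=\Gamma+f(x)+\eta+y\cdot e$. Hence
$$\Gamma+f(x)+\eta\to\ell.\tag{A.6}$$

Next, $\dot\eta=\lambda a\big(y\cdot(\nabla g(y)-\xi)-D\big)$. By (A.5), both $\dot\xi$ and $\dot\eta$ are $O(a\sqrt D)$. The Cauchy–Schwarz inequality, (9) and $e\to0$ give, for every $\Lambda>1$,
$$\sup_{t/\Lambda\le s\le\Lambda t}\big(\|Ax(s)-Ax(t)\|+|\eta(s)-\eta(t)|\big)\to0.\tag{A.7}$$

Finally, $u=A^\top y+\lambda a\dot x$ satisfies $\dot u=-\lambda a(u+\nabla f(x))+O(a^2)$. Therefore
$$A^\top y(t)=-\int_{t_0}^t\nabla f(x(s))\,d\mu_t(s)+o(1),\qquad d\mu_t(s)=\lambda t^{-\lambda}s^{\lambda-1}ds.\tag{A.8}$$
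The total mass of $\mu_t$ tends to one, and its mass on $[t_0,t/\Lambda]$ is at most $\Lambda^{-\lambda}$.

Step (iv): Full column rank. In this case (A.7) holds for $x$ itself, and then, by (A.6), for $\Gamma$. Since $\int_t^{2t}\Gamma\,ds/s\to0$, we get $\Gamma\to0$. Thus $\dot z\to0$, $\nabla_yL\to0$ and $L\to\ell$. Equation (A.8) gives $\nabla_xL\to0$. The cluster set of $z$ is connected, which proves the last assertion. ∎

## Appendix B. PROOF OF THEOREM 2

Translate $z^*$ to the origin, using (A.2). We need estimates both for solutions and for differences of solutions. We therefore consider (4) for $a\le\varepsilon$, with $\Phi$ replaced by $\Psi_t$, in two cases:

- (N) $\Psi_t=\Psi$ and $\|z\|+\|\dot z\|\le\varepsilon$.
- (L) $\Psi_t(z)=\frac12z\cdot H(t)z$, with $H(t)$ symmetric and $\|H(t)-H\|+t\|\dot H(t)\|\le\varepsilon$.

Here $\varepsilon$ is small, and the implied constants below do not depend on it. Equations (5) hold in both cases. The block indices $0$ and $1$ refer to $\ker J$ and $\operatorname{ran}J$. By (10), $H_{00}\succ0$.

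Step (i): Coordinates. Let $\varphi(w)\in\ker J$ be the local minimizer of $\Psi_t(\cdot+w)$ given by the implicit function theorem. Put $\psi(w)=\Psi_t(\varphi(w)+w)$, and let $\hat H$ be the Hessian of $\Psi_t$ at $\varphi(w)+w$. Define
$$\delta=p-\varphi(w),\qquad \rho=q-w=-\lambda aJ^+\dot z,\qquad B=\hat H_{10}\hat H_{00}^{-1},$$
$$s=Jw+\nabla\psi(w),\qquad \omega=(I-\Pi)\nabla\Psi_t(z)-\nabla\psi(w).$$
Let $X=\|\delta\|+\|\dot z\|$ and $Z=X+\|w\|$. Then $Z$ is comparable to $\|z\|+\|\dot z\|$. To record errors, set
$$\Delta=ZX(X+a)\ \text{ in case (N)},\qquad \Delta=\varepsilon Z^2\ \text{ in case (L)}.$$
In both cases, $aXZ\le\Delta=O(\varepsilon Z^2)$.

Since $z=\varphi(w)+w+\delta+\rho$, Taylor's formula gives
$$\nabla\Psi_t(z)=\nabla\psi(w)+\hat H\delta+O(aX+X^2),\qquad \omega=B\Pi\nabla\Psi_t(z)+O(aX+X^2).\tag{B.1}$$
The terms $X^2$ are absent in case (L). By (5),
$$\dot w=-\lambda aJ^+(s+\omega)+O(a^2X)=O(aZ).\tag{B.2}$$

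Step (ii): The energy of the oscillations. We have $J\rho=-\lambda a\dot q$, and therefore
$$\dot z\cdot Jz=\dot w\cdot Jw+\frac d{dt}(\rho\cdot Jw)-\rho\cdot J\dot w-\lambda a\|\dot q\|^2.$$
Let $Y_1=\frac12\|\dot z\|^2+\Psi_t(z)-\psi(w)+\rho\cdot Jw$. The term $\rho\cdot J\dot w$ and the explicit time dependence in case (L) both contribute $O(a\Delta)$ to $\dot Y_1$. Hence
$$\dot Y_1=-\alpha a\|\dot p\|^2-(\alpha-\lambda)a\|\dot q\|^2-s\cdot\dot w+O(a\Delta).$$
Using $s\cdot J^+s=0$, (B.1), (B.2) and then (5), we find
$$-s\cdot\dot w=\lambda a\,s\cdot J^+B\Pi\nabla\Psi_t(z)+O(a\Delta)=-\frac d{dt}\big(\lambda a\,s\cdot J^+B\dot p\big)+O(a\Delta).$$
The same equations give
$$\frac d{dt}(a\delta\cdot\dot p)=a\|\dot p\|^2-a\,\delta\cdot H\delta+O(a\Delta).$$
Now define
$$Y=Y_1+\lambda a\,s\cdot J^+B\dot p+\tfrac\alpha2a\,\delta\cdot\dot p,\qquad Y_0=\tfrac12\|\dot z\|^2+\tfrac12\delta\cdot H\delta.$$
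The quantity $Y_0$ is comparable to $X^2$. Let $\beta=\min\{\alpha,2(\alpha-\lambda)\}$, which exceeds $2$ by (3). Taylor's formula, with $\nabla\psi(w)\cdot\delta=0$, and the identities above yield
$$Y=Y_0+O(\Delta),\qquad \dot Y\le-\beta aY_0+O(a\Delta).\tag{B.3}$$

Step (iii): The slow variable. Put $B_0=H_{10}H_{00}^{-1}$, $S=H_{11}-B_0H_{01}$, and $v=w-\lambda aJ^+B_0\dot p$. By (5), (B.1) and (B.2),
$$\dot v=aMv+O(\varepsilon aZ),\qquad M=-\lambda(I+J^+S)\ \text{ on }\operatorname{ran}J.\tag{B.4}$$
The sum $\|v\|^2+Y_0$ is comparable to $Z^2$. By the Schur complement formula, the eigenvalues of $M$ are the numbers $\lambda(\tau-1)$ with $\det(H+\tau J)=0$.

Step (iv): Proof of (i). If $z\to0$, then $Z\to0$ by Lemma 1, so $\Delta=o(Y_0+a^2)$ in case (N). Fix $\beta'\in(2,\beta)$. Then (B.3) gives $\dot Y\le-\beta'aY+o(a^3)$. Integrating with the factor $t^{\beta'}$ shows that $\limsup t^2Y\le0$. By (B.3) again, $Y_0=o(t^{-2})$.

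Step (v): Proof of (ii). For $\gamma$ as in (11), $M+\gamma I$ is Hurwitz and $2\gamma<\beta$. Choose a positive definite quadratic form $Q$ with
$$\nabla Q(v)\cdot Mv\le-2\gamma Q(v)-\|v\|^2.$$
For small $\varepsilon$, the function $Q(v)+Y$ is comparable to $Z^2$. By (B.3) and (B.4), its derivative is at most $-2\gamma a(Q(v)+Y)$. A sufficiently small state at a time $T\ge1/\varepsilon$ therefore remains in case (N) and decays as $O(t^{-\gamma})$. Continuous dependence on $[t_0,T]$ and Lemma 1 complete the proof.

Step (vi): Proof of (iii). We use the invariant cone argument of stable manifold theory. Choose $\gamma>0$ such that $M-\gamma I$ has an eigenvalue with positive real part and none on the imaginary axis. Solving a Lyapunov equation on its stable and unstable subspaces gives a quadratic form $Q$ and a vector $v_0$ with
$$\nabla Q(v)\cdot Mv\ge2\gamma Q(v)+\|v\|^2,\qquad Q(v_0)>0.$$
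In case (L), with $\varepsilon$ small, (B.3) and (B.4) imply
$$\frac d{dt}(Q(v)-Y)\ge2\gamma a(Q(v)-Y).\tag{B.5}$$

For an integer $T\ge\max\{t_0,1/\varepsilon\}$, let $E_T$ be the closed set of states at time $T$ whose solutions satisfy $\|z\|+t\|\dot z\|\le\varepsilon'$ for all $t\ge T$. If $\varepsilon'$ is small, the difference of two such solutions $z_1,z_2$ falls under case (L), with
$$H(t)=\int_0^1\nabla^2\Psi\big(z_2+h(z_1-z_2)\big)\,dh.$$
This difference and its derivative are bounded. So (B.5) forces $Q(v)-Y\le0$ at time $T$.

On the other hand, the state $(v_0-B_0^\top v_0,\,0)$ has $v=v_0$ and $Y=O(\varepsilon)$. Thus $Q(v)-Y>0$ on all its nonzero multiples. Every line in this direction therefore meets $E_T$ at most once, and $E_T$ is null by Fubini's theorem.

By (i), every trajectory converging to the origin passes through some $E_T$. The flow maps are diffeomorphisms between open sets, so the corresponding initial conditions form a null set. ∎

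## Appendix C. PROOF OF THEOREM 3

**Lemma 2.** Let $g$ be convex, and let $z^*$ be stationary with $\nabla^2L(z^*)$ nonsingular. Then $G\succ0$ on $\ker A^\top$. Moreover:

(a) If $z^*$ is a local minimax point, then $x^*$ is a strict local minimizer of $P$, (10) holds, and $\tau_*<1$.

(b) If $z^*$ is not a local minimax point and $F\succ0$ on $\ker A$, then $\tau_*>1$.

*Proof.* The matrix $H+J=\operatorname{diag}(I,-I)\nabla^2L(z^*)$ is nonsingular. Hence $\ker G\cap\ker A^\top=\{0\}$, which gives the first claim because $G\succeq0$.

On $\mathcal S=\{u:Au\in\operatorname{ran}G\}$, define
$$b_\tau(u)=u\cdot Fu+\tau^2Au\cdot G^+Au.$$
Suppose $\tau>0$ and $u\ne0$ lies in the kernel of $b_\tau$. Since $\mathcal S^\perp=A^\top\ker G$, there is $v\in\tau G^+Au+\ker G$ with $Fu+\tau A^\top v=0$. Then $(H+\tau J)(u,v)=0$, so $\tau$ is a root. In particular, $b_1$ is nondegenerate, and there are two cases.

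Suppose first that $b_1(u)<0$ for some $u$. Near $z^*$, the set $\{\nabla_yL=0\}$ is a manifold on which $L(x,y)=P(x)$. Along a curve in it with tangent $(u,G^+Au)$,
$$P=L(z^*)+\tfrac12h^2b_1(u)+o(h^2).$$
So $z^*$ is not a local minimax point. If $F\succ0$ on $\ker A$, compactness of the unit sphere gives $b_\tau\succ0$ for large $\tau$. Hence $b_\tau$ is degenerate for some $\tau>1$, and $\tau_*>1$.

Suppose now that $b_1\succ0$. Then (10) holds. By compactness, $F+A^\top(G+\epsilon I)^{-1}A\succ0$ for small $\epsilon>0$. Taylor's formula gives, for some $c>0$ and all small $u$,
$$P(x^*+u)\ge L\big(x^*+u,\ y^*+(G+\epsilon I)^{-1}Au\big)\ge P(x^*)+c\|u\|^2.$$
Finally, let $\tau\ne0$ be a complex root, with null vector $(u,v)\neq0$. Then $Gv=\tau Au$ and
$$\bar u^\top Fu+\tau^2(A\bar u)^\top G^+Au=0.$$
If $Au=0$, (10) gives $u=0$ and then $v=0$. So $Au\ne0$, and $b_1\succ0$ shows that $\tau^2$ is real and less than $1$. Thus $\tau_*<1$. ∎

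This proves part (ii) of the theorem. The next lemma excludes long pauses near saddles in a fiber.

**Lemma 3.** Let $g$ be convex and $r>0$. Suppose $\nabla^2f(x^\circ)$ has a negative direction in $\ker A$. There are $\varepsilon,\Lambda>0$ such that, for almost every trajectory, only finitely many integers $k$ satisfy
$$\|x-x^\circ\|\le\varepsilon,\quad\|\dot z\|\le\varepsilon,\quad\|y\|\le r\qquad\text{on }I_k=[k,k+\Lambda\log k].\tag{C.1}$$

*Proof.* Let $E_k$ be the compact set of states at time $k$ whose solutions satisfy (C.1). The difference $d$ of two such solutions obeys
$$\ddot d+\alpha a\dot d+(H(t)+J)d+(\lambda a)^{-1}J\dot d=0.$$
Here $H(t)=\operatorname{diag}(F(t),G(t))$ is the averaged Hessian. It is bounded, with $F(t)=\nabla^2f(x^\circ)+O(\varepsilon)$, $G(t)\succeq0$ and $\dot G(t)=O(\varepsilon)$.

Let $w$ be the guiding center of $d$. Put $\sigma=k^{-1/2}$ and
$$\zeta_1=w/\sigma,\qquad \zeta_2=\sigma(I-\Pi)\dot d,\qquad Z=\|(\Pi d,\Pi\dot d,\zeta_1,\zeta_2)\|.$$
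Since $a\le\sigma^2$, we have $(I-\Pi)d=O(\sigma Z)$. By (5) and the skew-symmetry of $J$,
$$\frac d{dt}\big(\|\zeta_1\|^2+\|\zeta_2\|^2\big)=O(\sigma Z^2).$$

Write $\Pi d=d_-+d_+$, where $d_-$ is the component in the negative spectral subspace of the form $\nabla^2f(x^\circ)$ on $\ker A$. Then
$$\ddot d_-=\Omega^2d_-+O((\varepsilon+\sigma)Z),\qquad \ddot d_+=-S_+(t)d_++O((\varepsilon+\sigma)Z).$$
The matrix $\Omega$ is constant, with $\Omega\succeq\mu I$ for some $\mu>0$. The matrix $S_+\succeq0$ is bounded, with $\dot S_+=O(\varepsilon)$. Define
$$U=\|\dot d_-+\Omega d_-\|^2,$$
$$N=\|\dot d_--\Omega d_-\|^2+\|\dot d_+\|^2+d_+\cdot\big(S_++\tfrac{\mu^2}4I\big)d_++\|\zeta_1\|^2+\|\zeta_2\|^2.$$
The sum $U+N$ is comparable to $Z^2$. Up to errors $O((\varepsilon+\sigma)Z^2)$, we have $\dot U\ge2\mu U$ and $\dot N\le\frac\mu2N$. For small $\varepsilon$ and large $k$, both independent of $\Lambda$, it follows that
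$$\frac d{dt}(U-N)\ge\mu(U-N).$$

Fix a unit vector $u$ in the negative subspace. If the two states at time $k$ differ by $h(u,\Omega u)$, then $N(k)=0$ and $U(k)\ge4\mu^2h^2$. By (C.1), $U$ is bounded on $I_k$, so $h^2=O(k^{-\mu\Lambda})$. The sets $E_k$ lie in a fixed ball, and Fubini's theorem gives $\operatorname{vol}E_k=O(k^{-\mu\Lambda/2})$.

As a first-order system, (4) has divergence $-\alpha(n+m)/t$. By Liouville's formula, the initial conditions that reach $E_k$ have measure $O(k^{\alpha(n+m)-\mu\Lambda/2})$. This is summable for large $\Lambda$, and the Borel–Cantelli lemma applies. ∎

*Proof of Theorem 3(i).* By Assumption 3, the union of $\operatorname{Crit}(c)$ over all balanced $c$ is countable, and so is the set of stationary points. Discard two null sets of initial conditions:

- the exceptional sets of Lemma 3, for all positive integers $r$ and all $x^\circ$ in this union to which the lemma applies;
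- the sets of Theorem 2(iii), for all stationary points satisfying (10) and $\tau_*>1$.

Let $z(t)$ be a remaining bounded trajectory. We use the notation of Appendix A.

Step (i): $Ax(t)$ converges to a balanced vector. Suppose $Ax(t_j)\to c$ with $t_j\to\infty$. By (9) and (A.7), we may move each $t_j$ within $[t_j,2t_j]$ so that $D(t_j)\to0$. Along a subsequence, $y(t_j)\to\bar y$ and $\eta(t_j)\to\bar\eta$. By (A.5) and $e\to0$, we have $\nabla g(\bar y)=c$.

Along a further subsequence, the images of $\mu_{t_j}$ under $s\mapsto x(s)$ converge weakly to a compactly supported probability measure $\nu$. By (9), the integral of $\Gamma+\|\Pi\nabla\Phi\|^2$ against $\mu_{t_j}$ tends to zero. Together with (A.6) and (A.7), this shows that $\nu$ is supported in
$$\{x\in\operatorname{Crit}(c): f(x)=\ell-\bar\eta\}.$$
By (A.8), $-A^\top\bar y=\int\nabla f\,d\nu$. This vector lies in the convex hull of the compact set $\nabla f(\operatorname{supp}\nu)$. Hence $c$ is balanced.

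The cluster set of $Ax(t)$ is thus both connected and countable, so it is a single point $c$.

Step (ii): Long pauses occur. This step refines the fixed-length argument of Cabot et al. (2009). We claim that, for all $\epsilon,\Lambda>0$, there are infinitely many $k$ with $\Gamma\le\epsilon$ on $I_k$.

The function $\Gamma$ is Lipschitz, because $\dot D$ and $\frac d{dt}\frac12\|\dot z\|^2=-\alpha a\|\dot z\|^2-\dot z\cdot R(z)$ are bounded. If the claim fails, there is therefore $c_0>0$ with $\int_{I_k}\Gamma\,dt\ge c_0$ for all large $k$. Starting from a large $k_1$, let $k_{j+1}=\lceil k_j+\Lambda\log k_j\rceil$. Then $k_j=O(j\log j)$, and
$$\int_{t_0}^\infty\Gamma\,\frac{dt}t\ge c_0\sum_j\frac1{k_{j+1}}=\infty.$$
This contradicts (9).

Step (iii): Some pauses approach a minimum in the fiber. Let the integer $r$ bound $\|z\|$. By Assumption 3(c), only finitely many points of $\operatorname{Crit}(c)$ have norm at most $r$. Choose $\Lambda>0$ at least as large as the constants of Lemma 3 for those points to which it applies.

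Step (ii) gives intervals $I_{k_j}$, with $k_j\to\infty$, on which $\sup\Gamma\to0$. Integrating the first equation of (5) over unit subintervals shows that $\Pi\nabla\Phi(z)\to0$ uniformly on them. Also $Ax\to c$. Since intervals are connected, we may pass to a subsequence on which $x$ tends uniformly to a single point $x^\circ\in\operatorname{Crit}(c)$.

The trajectory avoids the first null set, so $\nabla^2f(x^\circ)$ has no negative direction in $\ker A$. By Assumption 3(c), it is positive definite there. Thus $x^\circ$ is a strict local minimizer of $f$ on $\{Ax=c\}$.

Step (iv): The trajectory is trapped. Along a subsequence, $y(k_j)\to y^\circ$. Since $D(k_j)\to0$ and $\xi\to c$,
$$\eta(k_j)\to\eta^\circ:=c\cdot y^\circ-g(y^\circ).$$
By (A.6), $\ell=f(x^\circ)+\eta^\circ$. Taking $v=y^\circ$ in (7) gives $\liminf_{t\to\infty}\eta(t)\ge\eta^\circ$. Applying (A.6) once more,
$$\limsup_{t\to\infty}\big(\Gamma(t)+f(x(t))\big)\le f(x^\circ).\tag{C.2}$$
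Every cluster point of $x$ thus lies in the fiber and has value at most $f(x^\circ)$. So $x^\circ$ is isolated in the connected cluster set, and $x(t)\to x^\circ$. By (C.2), $\Gamma\to0$.

Now (A.5) and (A.8) give $\nabla L(z(t))\to0$. Stationary points are isolated, so $z(t)$ converges to one of them. This point satisfies (10), by Step (iii) and Lemma 2. If it were not a local minimax point, Lemma 2(b) would put the initial condition in the second null set. ∎

## Appendix D. PROOF OF PROPOSITION 2

We use the parametric transversality theorem in the following form. Let $E(u,\vartheta)$ be a $C^1$ submersion, and let $\mathcal Z$ be a submanifold of its target with codimension at least $\dim u$. Then $E(\cdot,\vartheta)$ is transversal to $\mathcal Z$ for almost every $\vartheta$. This is Sard's theorem applied to the projection of $E^{-1}(\mathcal Z)$ onto the parameters.

Write $\tilde f$ for the perturbed cost, $\Pi_A$ for the projector onto $\ker A$, and $r=\operatorname{rank}A$. By Carathéodory's theorem, a balanced vector gives distinct points $x_1,\dots,x_k$ with $k\le n+1$, a point $y$, and weights with $\sum\nu_i=1$, which solve
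$$\begin{aligned}
&\nabla g(y)+b-Ax_1=0, && m\text{ equations},\\
&A(x_i-x_1)=0\quad(i\ge2), && (k-1)r\text{ equations},\\
&\Pi_A\nabla\tilde f(x_i)=0, && k(n-r)\text{ equations},\\
&\tilde f(x_i)-\tilde f(x_1)=0\quad(i\ge2), && k-1\text{ equations},\\
&A^\top y+\textstyle\sum_i\nu_i(I-\Pi_A)\nabla\tilde f(x_i)=0, && r\text{ equations}.
\end{aligned}$$
We allow weights of either sign. There are $m+kn+k-1$ equations and equally many unknowns.

The left-hand sides form a submersion in the unknowns and $(\pi,b)$ jointly. Indeed, the second group does not involve the parameters and is controlled by $x_2,\dots,x_k$. The first group is controlled by $b$. The others are controlled by $\pi$, because Hermite interpolation in degree $3n+6$ prescribes arbitrary 2-jets at $n+2$ distinct points.

For almost every $(\pi,b)$, all solutions are therefore nondegenerate, and there are at most countably many. This proves Assumption 3(b). For $k=1$, the system is equivalent to $\nabla L=0$, which proves Assumption 3(a).

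For Assumption 3(c), append to the map the Hessian of $\tilde f$ on $\ker A$ at a point of $\operatorname{Crit}(Ax_1)$. This is either one of the $x_i$ or a further point $x_0$. In the latter case, add $x_0$ as $n$ unknowns, together with the $n$ equations $A(x_0-x_1)=0$ and $\Pi_A\nabla\tilde f(x_0)=0$.

The enlarged map is again a $C^1$ submersion. Singular symmetric matrices form a finite union of submanifolds of positive codimension. Requiring the appended Hessian to be singular thus imposes more conditions than there are unknowns. For almost every $(\pi,b)$, transversality leaves no solution. ∎
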